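# The Communication Cost of Bias in Distributed Fixed Point Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents seeks a fixed point of the average of their nonexpansive conservative operators. Each agent has a biased stochastic oracle and may compute for a long time between communications. We ask how many communication rounds are needed to reach residual $\varepsilon$ from initial distance $D$ when the heterogeneity is $\zeta$. Existing analyses account for absolute bias $\beta$ and relative bias $P$ through an error floor $b^2=\beta^2+P\zeta^2$. We show that bias also has a price far above this floor. Fix $b\ll\varepsilon\ll\zeta$ and let $D$ grow. Without bias, the optimal number of rounds for three or more agents is $(1+o(1))\ln D/(2\operatorname{arsinh}(\varepsilon/\zeta))$. With any nonzero bias it is $D^{\Theta(b^2/\varepsilon^2)}$. The upper bounds use one vector per agent per round. The lower bounds hold for randomized protocols with unrestricted messages.

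## 1 Introduction

Many distributed computations amount to finding a fixed point of an average of local operators. Communication is often the scarce resource, so agents perform many local iterations between exchanges (Malinovsky et al., 2020). Li et al. (2026) combine such period skipping with biased stochastic oracles. Under bounded heterogeneity, their algorithm approaches a squared residual of order $\beta^2+P\zeta^2$, whatever the skipping interval. Similar floors appear in Ajalloeian and Stich (2020) and Xu et al. (2026).

These results suggest that bias determines the attainable accuracy, while heterogeneity determines the communication. This paper asks whether the two effects are really separate. *If the target accuracy is far above the error floor, can biased agents skip as many communications as unbiased ones?*

Round complexity has mostly been studied without bias. The method of Zhang et al. (2024), after regularization, uses $\sqrt{D/\varepsilon}$ rounds up to logarithms. Woodworth et al. (2020) exploit bounded heterogeneity, and Arjevani and Shamir (2015) and Patel et al. (2024) prove lower bounds for structurally restricted methods. These last three works measure function values. Residuals behave differently: by recursive regularization (Allen-Zhu, 2018), their sample complexity depends only polylogarithmically on $D$ (Foster et al., 2019).

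Oracle errors are also known to limit acceleration (Devolder et al., 2014; Vasin and Gasnikov, 2026). Those results count oracle calls and compare polynomial rates. Here local calls are free, and bias turns logarithmic growth into polynomial growth. We know of no earlier result of this kind.

The contributions are the following.

1. For every nonzero bias, $D^{\Omega(b^2/\varepsilon^2)}$ rounds are necessary (Theorem 2). In particular, polylogarithmic communication is impossible.
2. A multistage algorithm uses $D^{O(b^2/\varepsilon^2)}$ rounds (Theorem 1). Up to constants, the exponent is therefore the error floor divided by the squared target accuracy.
3. Without bias, logarithmically many rounds suffice, and we find the exact leading constant (Theorem 3).

Section 2 fixes the model, and Section 3 gives the algorithms and theorems. Section 4 builds the example behind Theorem 2. Section 5 concludes, and the proofs are in the Appendix.

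*Notations:* $\|\cdot\|$ is the Euclidean norm, $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$, and $z_+$ is the coordinatewise positive part. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The Huber function $\operatorname{hub}_G(r)$ equals $r^2/2$ for $0\le r\le G$ and $Gr-G^2/2$ for $r\ge G$. Composed with the distance to a closed convex set, it is convex, $1$-smooth and $G$-Lipschitz.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Formulation

Agent $i\in\{1,\dots,N\}$ holds an operator $\mathcal T_i:\mathbb R^n\to\mathbb R^n$. Put
$$\mathcal T=\operatorname{avg}_i\mathcal T_i,\qquad F_i=Id-\mathcal T_i,\qquad F=Id-\mathcal T .$$
The goal is a point $\hat x$ with $\mathbb E\|F(\hat x)\|^2\le\varepsilon^2$.

### 2.2 Standard Assumptions

We use the nonexpansive case of the setting of Li et al. (2026), without their uniform bound on displacements.

**Assumption 1.** Each $\mathcal T_i$ is nonexpansive and conservative. Equivalently, $F_i=\nabla\mathcal G_i$ with $\mathcal G_i$ convex and $2$-smooth. The operator $\mathcal T$ has a fixed point $x^*$ with $\|x^*\|\le D$.

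**Assumption 2.** For all $x$, $\operatorname{avg}_i\|\mathcal T_i(x)-\mathcal T(x)\|^2\le\zeta^2$.

**Assumption 3.** A call by agent $i$ at $x$ returns $\widetilde{\mathcal T}_i(x,\xi)$ for a fresh sample $\xi$, where
$$\|\mathbb E\widetilde{\mathcal T}_i(x,\xi)-\mathcal T_i(x)\|^2\le\beta^2+P\|F_i(x)\|^2,$$
$$\mathbb E\|\widetilde{\mathcal T}_i(x,\xi)-\mathcal T_i(x)\|^2\le\sigma^2+M\|F_i(x)\|^2 .$$
We take $\sigma\ge\beta$ and $M\ge P$, so that the second condition does not restrict the bias further.

Throughout, $\widetilde F_i=Id-\widetilde{\mathcal T}_i$ and
$$b^2=\beta^2+P\zeta^2,\qquad \nu=b^2/\zeta^2 .$$

### 2.3 Communication Scheme

An *$R$-round protocol* has $R$ periods. In each period, every agent makes at most $\mathcal H$ adaptive calls to its own oracle. The period ends with a round in which the agents may share everything they know. The output is produced after the last round. Shared randomness is allowed, and all problem constants are known.

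Let $\mathcal R(\varepsilon,D)$ be the least $R$ with the following property. There is a finite $\mathcal H$ such that, in every dimension $n$, some $R$-round protocol reaches the goal on all instances satisfying Assumptions 1–3.

**Remark 1.** The interval $\mathcal H$ may depend on every parameter except $n$. Some such restriction is needed, since otherwise the agents could tabulate their oracles and exchange the tables in one round. Lower bounds in this model hold for every graph and every compressor. Our algorithms need only one network average per round.

## 3 Main Result

### 3.1 Algorithm Design

Algorithm 1 handles bias in $J$ stages. Each stage works with smoothed operators and is anchored at the output of the previous stage. The local problems are those of FedProx (Li et al., 2020), and the use of stages follows recursive regularization. Set
$$J=\Big\lfloor\frac{\varepsilon^2}{120b^2}\Big\rfloor,\quad q=\Big(\frac{8D}{\varepsilon}\Big)^{1/J},\quad \lambda_j=\frac{D}{\zeta q^{j}},\quad \Lambda_j=\frac{2\lambda_{j-1}}{\nu},\quad Q=\Big\lceil\frac{32q^3}{\nu^2}\Big\rceil .$$
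The local step sizes $\eta_j$ and intervals $\mathcal H_j$ come from Lemma 3.

**Algorithm 1 (biased oracles).** Let $c^0=0$. For $j=1,\dots,J$:

1. Set $x^0=c^{j-1}$, and perform steps 2 and 3 for $t=0,\dots,Q-1$.
2. Agent $i$ starts from $y=x^t$ and repeats $\mathcal H_j$ times
$$y\leftarrow y-\eta_j\big(\widetilde F_i(y,\xi)+(y-x^t)/\lambda_j\big).$$
It then sends $\tilde g_i=(x^t-y)/\lambda_j$.
3. All agents set $x^{t+1}=x^t-\frac{\lambda_j}{2}\big(\operatorname{avg}_i\tilde g_i+(x^t-c^{j-1})/\Lambda_j\big)$.
4. Choose $c^j$ uniformly from $x^0,\dots,x^{Q-1}$.

The output is $c^J$. The local problems have condition number at most $1+2\lambda_j$, so the hardest ones come first.

Without bias, the smoothing can be reduced in every round. Algorithm 2 does so by combining Peaceman–Rachford splitting, as in FedSplit (Pathak and Wainwright, 2020), with Halpern anchoring (Lieder, 2021). Given $\theta>0$ and $R$, put
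$$A_k=\frac{\sinh((R+1-k)\theta)}{\sinh\theta},\quad B_k=\cosh((R+1-k)\theta),\quad S_k=A_0^2-A_k^2,\quad h_k=A_kB_{k-1}.$$

**Algorithm 2 (unbiased oracles).** Let $z_i^1=0$. For $k=1,\dots,R$:

1. Agent $i$ solves $x_i^k+h_kF_i(x_i^k)=z_i^k$ by local iterations.
2. It sends $m_i=\mathcal T_i(x_i^k)-h_{k+1}F_i(x_i^k)$.
3. With $\bar m=\operatorname{avg}_i m_i$, it sets
$$z_i^{k+1}=\frac{S_k}{S_{k+1}}\Big(\bar m-\frac{A_{k+1}B_{k+1}}{A_kB_k}(m_i-\bar m)\Big).$$

Since $A_{R+1}=0$, all $z_i^{R+1}$ coincide. This point is the output.

### 3.2 Surrogate Function

For $\lambda>0$, let $\mathcal G^\lambda$ be the average of the Moreau envelopes
$$\min_y\Big\{\mathcal G_i(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
It is convex and $1/\lambda$-smooth. Its gradient is $v^\lambda=\operatorname{avg}_i g_i^\lambda$, where $g_i^\lambda(x)$ is the unique solution of $g=F_i(x-\lambda g)$. Stage $j$ of Algorithm 1 is inexact gradient descent on
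$$\Psi_j(x)=\mathcal G^{\lambda_j}(x)+\frac{\|x-c^{j-1}\|^2}{2\Lambda_j}.$$

Put $r_0=0$ and $r_j=\|v^{\lambda_j}(c^j)\|$ for $j\ge1$. The next lemma shows that the errors of successive stages add in squares.

**Lemma 1.** Let $D\ge\varepsilon$. For all $x$, all $\lambda>0$ and all $j\ge1$:

(a) $\operatorname{avg}_i\|g_i^\lambda(x)\|^2\le\|v^\lambda(x)\|^2+\zeta^2$;

(b) $(1-\nu)\|v^{\lambda_j}(x)\|^2\le r_{j-1}^2+\|\nabla\Psi_j(x)\|^2+b^2$;

(c) $\|v^{\lambda_1}(c^0)\|\le2q\zeta$, and $\|v^{\lambda_j}(c^{j-1})\|^2\le q^2(r_{j-1}^2+\zeta^2)$ for $j\ge2$.

### 3.3 Convergence Analysis

**Theorem 1.** Suppose $0<11b\le\varepsilon\le\min\{\zeta,D\}$. Then Algorithm 1 achieves $\mathbb E\|F(c^J)\|^2\le\varepsilon^2$, and
$$\mathcal R(\varepsilon,D)\le(\zeta/b)^6\,(8D/\varepsilon)^{720\,b^2/\varepsilon^2}.$$

*Proof.* See Appendix 6.2.

**Theorem 2.** Suppose $N\ge2$, $0<b\le\varepsilon\le\zeta/50$ and $D\ge2^{18}\varepsilon$. Then
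$$\mathcal R(\varepsilon,D)\ge(2^{-18}D/\varepsilon)^{10^{-4}\,b^2/\varepsilon^2}.$$
This holds even if the oracles are deterministic.

*Proof.* See Appendix 6.3.

**Remark 2.** For fixed $0<11b\le\varepsilon\le\zeta/50$ and $D\to\infty$, the two theorems give
$$\frac{\ln\mathcal R(\varepsilon,D)}{\ln D}=\Theta\Big(\frac{\beta^2+P\zeta^2}{\varepsilon^2}\Big)$$
with absolute constants. Within this range, a budget of $D^a$ rounds multiplies the error floor by a factor of order $1/a$. This is consistent with the interval-independent floor of Li et al. (2026), which is a limit over infinitely many rounds.

**Theorem 3.** Suppose $\beta=P=0$, $N\ge3$ and $\varepsilon/\zeta<(N-2)/\sqrt{2N-3}$. The last condition holds whenever $\varepsilon\le\zeta/2$. Then, for all $\sigma$ and $M$,
$$\lim_{D\to\infty}\frac{\mathcal R(\varepsilon,D)}{\ln D}=\frac1{2\operatorname{arsinh}(\varepsilon/\zeta)} .$$
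The upper bound is attained by Algorithm 2. It holds for every $N$ and every $\varepsilon/\zeta$, and also for non-conservative operators.

*Proof.* See Appendix 6.4.

**Remark 3.** Variance does not affect even the leading constant, because it can be averaged out locally. Bias changes the growth from logarithmic to polynomial, however small it is compared with $\varepsilon$.

## 4 A Worst-Case Example

The example has $K$ length scales. At each scale, a method either accepts a small slope or removes it. Accepted slopes are orthogonal and add up in the residual. Removing a slope discards the work done at all finer scales, much as in a Klee–Minty cube. The bias can conceal only a few slopes at once, so a schedule decides how long each stays concealed.

**The functions.** Nodes $u$ are binary strings of length $|u|\le K$. Each node with $|u|<K$ carries two variables $p_u,p'_u$ and a scale $s_u=8^{K-|u|}$. Write $y=(p,p')$, and let $\omega(z)=\operatorname{hub}_1(\|z_+\|)$ on $\mathbb R^2$. Set $\psi_u=0$ for $|u|=K$, and otherwise
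$$\psi_u=\omega\big(4s_u-p_u+\psi_{u1},\ \tfrac12p'_u-s_u+\psi_{u0}\big).\tag{1}$$
One group of agents will hold $\psi=\psi_\emptyset$. The other will hold
$$\pi(y)=2\sqrt K\operatorname{hub}_1(\|p-p'\|).$$

Define weights by $w_\emptyset=1$ and $(w_{u1},w_{u0})=w_u\nabla\omega$, with $\nabla\omega$ evaluated at the arguments in (1). The chain rule gives
$$\partial\psi/\partial p_u=-w_{u1},\qquad \partial\psi/\partial p'_u=\tfrac12w_{u0}.\tag{2}$$

**The schedule.** Each node has a height $\mathsf h$ and a time $\mathsf t$, both zero at the root:
$$\mathsf h(u0)=\mathsf h(u)+1,\qquad \mathsf t(u0)=\mathsf t(u)+2^{\mathsf h(u)},$$
$$\mathsf h(u1)=\max\{\mathsf h(u)-1,0\},\qquad \mathsf t(u1)=\mathsf t(u).$$
Give $p_u$ the level $2\mathsf t(u0)-1$ and $p'_u$ the level $2\mathsf t(u0)$. Let $V_k$ be the span of the coordinates of level at most $k$.

**The biased gradient.** Fix an integer $0\le m\le K/6$, and let
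$$\tau(y)=\max\{\mathsf t(u):w_u(y)>0\}.$$
If $\tau(y)<2^m$, call $u$ *hidden* when $\mathsf t(u0)>\tau(y)+1$. If $\tau(y)\ge2^m$, no node is hidden. Let $\widetilde\nabla\psi(y)$ be $\nabla\psi(y)$ with the $p_u$-components of hidden nodes set to zero.

**Lemma 2.** Let $R=2^{m+1}-1$.

(a) The functions $\psi$ and $\pi$ are nonnegative and convex, and are $K^2$-smooth and $4\sqrt K$-smooth respectively. Moreover $\|\nabla\psi\|^2\le K$, $\|\nabla\pi\|^2\le8K$ and $\psi(0)+\pi(0)\le5\cdot8^K$.

(b) For $k\le R$, the space $V_k$ is invariant under $\widetilde\nabla\psi$ if $k$ is odd, and under $\nabla\pi$ if $k$ is even.

(c) $\|\nabla\psi+\nabla\pi\|^2\ge K/32$ on $V_R$.

(d) $\|\widetilde\nabla\psi-\nabla\psi\|^2\le2m$ everywhere.

Thus a squared bias of order $m$ keeps the squared residual at order $K$ for $2^m$ rounds, while $\ln D$ is of order $K$.

## 5 Conclusion

Under bounded heterogeneity, unbiased agents need logarithmically many rounds. Biased agents need a power of the initial distance, with exponent proportional to the error floor divided by the squared accuracy.

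Several questions remain open. The absolute constants in Theorems 1 and 2 are far apart, so the exact exponent is unknown. Theorem 1 uses conservativeness, and the lower bound in Theorem 3 does not cover two agents. We have also not optimized the number of local calls.

## 6 Appendix

### 6.1 Useful Lemmas

**Proof of Lemma 1.** (a) Let $y+\lambda F(y)=x$ and $e_i=F_i(y)-F(y)$. Then $y+\lambda F_i(y)=x+\lambda e_i$. Resolvents are nonexpansive, so $\|g_i^\lambda(x)-F(y)\|\le\|e_i\|$. Hence
$$\operatorname{avg}_i\|g_i^\lambda(x)-F(y)\|^2\le\zeta^2.\tag{3}$$
The variance of the vectors $g_i^\lambda(x)$ is therefore at most $\zeta^2$, which is (a).

(b) Write $\lambda=\lambda_j$, $\lambda'=\lambda_{j-1}$, $g_i=g_i^\lambda(x)$ and $v=v^\lambda(x)$. Let $d=(c^{j-1}-x)/\Lambda_j$, so that $\nabla\Psi_j(x)=v-d$.

For $j\ge2$, put $g_i'=g_i^{\lambda'}(c^{j-1})$ and $v'=\operatorname{avg}_ig_i'$. Monotonicity of $F_i$ gives
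$$\langle g_i-g_i',x-c^{j-1}\rangle\ge\langle g_i-g_i',\lambda g_i-\lambda'g_i'\rangle.\tag{4}$$
The right side equals $\lambda\|g_i-g_i'\|^2+(\lambda'-\lambda)\langle g_i'-g_i,g_i'\rangle$, which is at least $-\lambda'\|g_i\|^2/4$. Averaging and using (a),
$$2\langle v-v',d\rangle\le\nu(\|v\|^2+\zeta^2).\tag{5}$$

For $j=1$, put $v'=0$. Monotonicity between $x-\lambda g_i$ and $x^*$ gives
$$\langle v,x-x^*\rangle\ge\lambda\operatorname{avg}_i\langle g_i-F_i(x^*),g_i\rangle\ge-\lambda\zeta^2/4.$$
Since $x=-\Lambda_1d$ and $D=\lambda_0\zeta$, we get $2\langle v,d\rangle\le\nu(\zeta\|v\|+\zeta^2/4)$. So (5) holds again.

In both cases, (b) follows from (5) and the identity
$$\|v\|^2=\|v'\|^2+\|v-d\|^2+2\langle v-v',d\rangle-\|v'-d\|^2 .$$

(c) For $j=1$, apply (3) at $x=0$ and use $\|F(y)\|\le D/\lambda_1=q\zeta$. For $j\ge2$, take $x=c^{j-1}$ in (4). By Cauchy–Schwarz,
$$(\|g_i\|-\|g_i'\|)(\lambda\|g_i\|-\lambda'\|g_i'\|)\le0.$$
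Thus $\|g_i\|\le q\|g_i'\|$, and (a) finishes the proof. ∎

**Proof of Lemma 2.** We have $w_{u0}^2+w_{u1}^2\le w_u^2$. So $w_u^2$ is the probability that a random walk down the tree, which may stop early, visits $u$. Induction also gives
$$\mathsf t(u)\ge2^{\mathsf h(u)}-1,\qquad \#\{\text{zeros of }u\}-\#\{\text{ones of }u\}\le\mathsf h(u).\tag{6}$$

(a) The function $\omega$ is convex and nondecreasing, so every $\psi_u$ is convex. Formula (2), applied to the subtree of $u$, gives $\|\nabla\psi_u\|^2\le K-|u|$. The two arguments in (1) are thus $\sqrt K$-Lipschitz, and they depend on disjoint variables. The smoothness constant therefore grows by at most $K$ per generation. At $y=0$, induction from the leaves shows that the second argument in (1) is negative and that $\psi_u(0)\le5s_u$. The claims about $\pi$ are immediate.

(b) We first show that
$$y\in V_{2t+1}\ \Longrightarrow\ \tau(y)\le t.\tag{7}$$
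Suppose $\mathsf t(u0)>t$. Then $p'_u$ and all variables in the subtree of $u0$ have level above $2t+1$, so they vanish. The second argument in (1) then has its value at $y=0$, which is negative. Hence $w_{u0}=0$. Every node of time above $t$ has such a prefix $u0$, which proves (7).

Now let $y\in V_{2t+1}$ with $2t+1\le R$, so that $\tau(y)\le t<2^m$. A nonzero $p'_u$-component of $\widetilde\nabla\psi(y)$ requires $\mathsf t(u0)\le t$. A nonzero $p_u$-component requires $\mathsf t(u0)\le t+1$. Both have level at most $2t+1$.

For even $k$, the coordinates $p_u$ and $p'_u$ belong to $V_k$ together. So $\nabla\pi$ preserves $V_k$.

(c) If $\|p-p'\|\ge1$, then $\|\nabla\pi\|\ge2\sqrt K$, and the claim follows from (a).

Otherwise, the arguments $z_1,z_2$ in (1) satisfy $z_1+2z_2\ge2s_u-1\ge3$. Thus $\|\nabla\omega\|=1$ at every node, and the walk makes exactly $K$ steps. By (6) and (7), its zeros outnumber its ones by at most $m$. Therefore
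$$\sum_u(w_{u0}^2+w_{u1}^2)=K,\qquad\sum_u(w_{u0}^2-w_{u1}^2)\le m .$$
The $p_u$- and $p'_u$-components of $\nabla\psi+\nabla\pi$ sum to $\frac12w_{u0}-w_{u1}$, and
$$\big(\tfrac12w_{u0}-w_{u1}\big)^2=\tfrac18(w_{u0}^2+w_{u1}^2)-\tfrac38(w_{u0}^2-w_{u1}^2)+\tfrac12(w_{u0}-w_{u1})^2 .$$
Hence $\|\nabla\psi+\nabla\pi\|^2\ge(K-3m)/16\ge K/32$.

(d) We may assume $\tau(y)<2^m$. By (2), the squared error is the expected number of hidden nodes that the walk leaves by a $1$-step. Every visited node has time at most $\tau(y)$. So a visited hidden node has height at least $1$ and, by (6), at most $m$.

Suppose the walk leaves three hidden nodes $u,u',u''$ of the same height $h$ by $1$-steps, in this order. Between consecutive ones it climbs from height $h-1$ to $h$, which adds $2^{h-1}$ to the time. Then
$$\tau(y)\ge\mathsf t(u'')\ge\mathsf t(u)+2^h=\mathsf t(u0)>\tau(y)+1,$$
a contradiction. So there are at most two such nodes per height, and at most $2m$ in all. ∎

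The next lemma is the standard analysis of biased stochastic gradient descent (Ajalloeian and Stich, 2020), applied to the local problem.

**Lemma 3.** Let $0<\nu\le1/121$. There are $\eta_j$ and $\mathcal H_j$, independent of $n$, such that conditionally on $x=x^t$,
$$\mathbb E\|\operatorname{avg}_i\tilde g_i-v^{\lambda_j}(x)\|^2\le6b^2+5\nu\|v^{\lambda_j}(x)\|^2 .$$

*Proof.* Drop the index $j$ and put $g=g_i^\lambda(x)$. The function $\varphi(y)=\mathcal G_i(y)+\|y-x\|^2/(2\lambda)$ is $1/\lambda$-strongly convex and $\ell$-smooth, with $\ell=2+1/\lambda$. Its minimizer is $y^*=x-\lambda g$.

We have $\nabla\varphi(y)=(F_i(y)-g)+(y-y^*)/\lambda$, and the two terms have nonnegative inner product. Hence
$$\|F_i(y)\|^2\le2\|g\|^2+2\|\nabla\varphi(y)\|^2 .$$

Put $\tilde\beta^2=\beta^2+\ell\eta\sigma^2$ and $\tilde P=P+\ell\eta M$. Since $P\le\nu$, we can take $\eta\le1/\ell$ so small that $\tilde P\le1/4$. By smoothness, one local step satisfies
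$$\begin{aligned}\mathbb E\varphi(y^+)&\le\varphi(y)-\tfrac\eta2\|\nabla\varphi(y)\|^2+\tfrac\eta2\big(\tilde\beta^2+\tilde P\|F_i(y)\|^2\big)\\&\le\varphi(y)-\tfrac\eta4\|\nabla\varphi(y)\|^2+\tfrac\eta2\big(\tilde\beta^2+2\tilde P\|g\|^2\big).\end{aligned}$$
The gap $\Delta=\varphi(y)-\varphi(y^*)$ is initially at most $\ell\lambda^2\|g\|^2/2$. It always satisfies
$$\frac{\|y-y^*\|^2}{2\lambda}\le\Delta\le\frac\lambda2\|\nabla\varphi(y)\|^2.$$
Unrolling the recursion gives
$$\mathbb E\|\tilde g_i-g\|^2\le2\tilde\beta^2+\Big(4\tilde P+\ell\lambda\big(1-\tfrac\eta{2\lambda}\big)^{\mathcal H}\Big)\|g\|^2 .$$
For small $\eta$ and then large $\mathcal H$, this is at most $2\beta^2+b^2+(4P+\nu)\|g\|^2$. Average over $i$ and apply Lemma 1(a). ∎

Both lower bounds use the following reduction. Hiding a chain by a random rotation is a technique of Woodworth and Srebro (2016) and Carmon et al. (2020). The slow cutoff below keeps the heterogeneity almost unchanged.

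**Lemma 4.** Let $f_1,\dots,f_N:\mathbb R^d\to[0,\infty)$ be convex, $1$-smooth and $G$-Lipschitz, with mean $f$. Suppose $\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2\le\zeta_0^2$ everywhere. Let $\hat f_i$ and $\hat g_i$ be measurable, with $0\le\hat f_i\le f_i$ and $\|\hat g_i-\nabla f_i\|\le\beta_0$.

Let $V_0=\{0\}$, and let $V_{k-1}\subseteq W_{i,k}\subseteq V_k$ be subspaces for $1\le k\le R$. Write $\Pi_{i,k}$ for the orthogonal projection onto $W_{i,k}$. Assume that for some $\delta>0$ and $\mu\in(0,1/2]$:

(i) if $\operatorname{dist}(y,W_{i,k})<\delta$, then $(\hat f_i,\hat g_i)(y)=(\hat f_i,\hat g_i)(\Pi_{i,k}y)$ and $\hat g_i(y)\in W_{i,k}$;

(ii) $\inf_{V_R}\|\nabla f\|^2>\varepsilon^2+2\mu f(0)$.

Fix $\zeta_1>\zeta_0$, $\beta_1>\beta_0$ and $\mathcal H$. For all large $n$, every $R$-round protocol has $\mathbb E\|F(\hat x)\|^2>\varepsilon^2$ on some instance with the following properties.

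- The operators are nonexpansive and conservative, with heterogeneity at most $\zeta_1$.
- There is a fixed point with $\|x^*\|^2\le\inf_y\{\|y\|^2+2f(y)/\mu\}$.
- The oracles are deterministic, with error at most $\beta_1$. They are exact if $(\hat f_i,\hat g_i)=(f_i,\nabla f_i)$.

*Proof.* Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ with $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$. For small $\iota>0$, put $\chi(x)=\chi_0(\iota\ln(1+\|x\|^2))$. Then
$$\|\nabla\chi(x)\|=\frac{O(\iota)}{1+\|x\|},\qquad\|\nabla^2\chi(x)\|=\frac{O(\iota)}{(1+\|x\|)^2},$$
and $\chi$ vanishes outside a ball $\mathbb B$. The radius of $\mathbb B$ and all implied constants are independent of $n$.

For an isometry $U:\mathbb R^d\to\mathbb R^n$, define
$$\mathcal G_i(x)=\tfrac\mu2\|x\|^2+\chi(x)f_i(U^\top x),$$
$$\widetilde F_i(x)=\mu x+\chi(x)U\hat g_i(U^\top x)+\hat f_i(U^\top x)\nabla\chi(x).$$
Since $f_i$ grows at most linearly,
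$$F_i(x)=\mu x+\chi(x)U\nabla f_i(U^\top x)+O(\iota)$$
uniformly in $x$. Almost everywhere, the Hessian of $\mathcal G_i$ is $\mu I+\chi U\nabla^2f_iU^\top+O(\iota)$. For small $\iota$ this lies between $0$ and $2I$, and the claims on heterogeneity and oracle error follow. The minimizer $x^*$ of $\operatorname{avg}_i\mathcal G_i$ satisfies $\frac\mu2\|x^*\|^2\le\frac\mu2\|y\|^2+f(y)$ for every $y$, by comparison with $Uy$.

Draw $U$ uniformly. Consider a modified run in which, during period $k$, the oracle of agent $i$ uses $\Pi_{i,k}U^\top x$ in place of $U^\top x$. By (i) and induction, each query of that agent in that period depends only on the random seed and on $U|_{W_{i,k}}$.

Given these, for a unit vector $w\perp W_{i,k}$, the vector $Uw$ is uniform on the unit sphere of $(UW_{i,k})^\perp$. So each query $x$ satisfies, conditionally,
$$\mathbb E\operatorname{dist}(U^\top x,W_{i,k})^2\le\frac{d\|x\|^2}{n-d}.$$
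The same holds for the output, with $V_R$ in place of $W_{i,k}$.

There are at most $NR\mathcal H$ queries. By Markov's inequality, with probability $1-O(1/n)$, all queries in $\mathbb B$ have distance below $\delta$, and the output, if it lies in $\mathbb B$, has distance below $\iota$. On this event the true and modified runs coincide.

It remains to bound the residual on this event. If $\mu\|\hat x\|\ge G+2\varepsilon$, then $\|F(\hat x)\|\ge2\varepsilon-O(\iota)$. Otherwise $\chi(\hat x)=1-O(\iota)$, and
$$\|F(\hat x)\|\ge\|U^\top F(\hat x)\|\ge\inf_{y\in V_R}\|\mu y+\nabla f(y)\|-O(\iota).$$
Convexity gives $\langle\nabla f(y),y\rangle\ge-f(0)$, so the infimum exceeds $\varepsilon$ by (ii). Take $\iota$ small and then $n$ large. The mean of $\|F(\hat x)\|^2$ over $U$ and the seed exceeds $\varepsilon^2$, so some $U$ works. ∎

### 6.2 Proof of Theorem 1

The hypotheses give $J\ge1$, $\nu\le1/121$ and $29Jb^2\le\varepsilon^2/4\le\zeta^2$. We prove by induction that
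$$\mathbb Er_j^2\le29jb^2 .$$

Let $e^t$ be the gradient error at step $t$ of stage $j$. Lemma 3, Lemma 1(b) and $\mathbb Er_{j-1}^2\le\zeta^2$ give
$$\mathbb E\|e^t\|^2\le6b^2+6\nu\,\mathbb E\big(r_{j-1}^2+\|\nabla\Psi_j(x^t)\|^2+b^2\big)\le13b^2+\tfrac12\mathbb E\|\nabla\Psi_j(x^t)\|^2 .$$
Since $\Psi_j$ is $2/\lambda_j$-smooth,
$$\Psi_j(x^{t+1})\le\Psi_j(x^t)-\tfrac{\lambda_j}4\|\nabla\Psi_j(x^t)\|^2+\tfrac{\lambda_j}4\|e^t\|^2 .$$
By strong convexity and Lemma 1(c), the expected initial gap is at most $2\Lambda_jq^2\zeta^2$. Summing over $t$ yields
$$\mathbb E\|\nabla\Psi_j(c^j)\|^2\le\frac{32q^3\zeta^2}{\nu Q}+26b^2\le27b^2 .$$
Lemma 1(b) now gives $(1-\nu)\mathbb Er_j^2\le(29j-1)b^2$. Since $29j\nu\le1$, the induction is complete.

Each $F_i$ is $2$-Lipschitz, so $\|F_i(x)-g_i^\lambda(x)\|\le2\lambda\|g_i^\lambda(x)\|$. With $\lambda_J=\varepsilon/(8\zeta)$ and Lemma 1(a),
$$\big(\mathbb E\|F(c^J)\|^2\big)^{1/2}\le\frac\varepsilon2+\frac\varepsilon{4\zeta}\sqrt{2\zeta^2}<\varepsilon .$$
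The algorithm uses $JQ\le33Jq^3/\nu^2$ rounds. Finally, $33J\le1/\nu$ and $J\ge\varepsilon^2/(240b^2)$, which gives the stated bound. ∎

### 6.3 Proof of Theorem 2

Use the example of Section 4 with
$$K=\Big\lfloor\frac{\log_2(D/\varepsilon)-14}4\Big\rfloor,\qquad m=\Big\lfloor\frac{Kb^2}{2304\,\varepsilon^2}\Big\rfloor,\qquad R=2^{m+1}-1 .$$
Then $K\ge1$ and $m\le K/6$. Put $\alpha=8\varepsilon/\sqrt K$ and $\ell=12\alpha K^2$. Split the agents into groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. Assign to the two groups, respectively,
$$f_i(y)=\tfrac N{N_1}\alpha\ell\,\psi(y/\ell)\qquad\text{and}\qquad f_i(y)=\tfrac N{N_2}\alpha\ell\,\pi(y/\ell).$$
We check the hypotheses of Lemma 4.

*Smoothness and heterogeneity.* We have $N/N_1\le2$ and $N/N_2\le3$. By Lemma 2(a), each $f_i$ is $1$-smooth, and
$$\operatorname{avg}_i\|\nabla f_i\|^2\le26K\alpha^2=1664\,\varepsilon^2<\tfrac34\zeta^2 .$$

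*Condition (i).* Let $[y]$ be $y$ with all coordinates of modulus below $\delta$ set to zero. Take $\hat f_i=0$. For the two groups, take
$$\hat g_i(y)=\tfrac N{N_1}\alpha\widetilde\nabla\psi([y]/\ell)\qquad\text{and}\qquad\hat g_i(y)=\tfrac N{N_2}\alpha\nabla\pi([y]/\ell).$$
Let $W_{i,k}$ be whichever of $V_{k-1},V_k$ has odd index for the first group, and even index for the second. Then (i) follows from Lemma 2(b). By Lemma 2(d), the error of $\hat g_i$ is at most $2\alpha\sqrt{2m}+\delta\sqrt d$. This is below $b/2$ for small $\delta$.

*Condition (ii).* We have $f(0)\le\bar f:=3840\,\varepsilon^2K8^K$. Take $\mu=\varepsilon^2/(4\bar f)$. By Lemma 2(c), on $V_R$,
$$\|\nabla f\|^2\ge2\varepsilon^2>\varepsilon^2+2\mu f(0).$$

Lemma 4 now gives hard instances with squared heterogeneity at most $\frac34\zeta^2$ and oracle error at most $b/2$. They have a fixed point with
$$\|x^*\|\le\sqrt{2\bar f/\mu}=\sqrt8\,\bar f/\varepsilon\le2^{4K+14}\varepsilon\le D .$$

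It remains to make this error admissible under Assumption 3. Append two coordinates, on which $F_i$ and its oracle equal the constant
$$\tfrac\zeta2\big(\cos(2\pi i/N),\ \sin(2\pi i/N)\big),$$
where $\pi$ now denotes the number. These constants are known and average to zero, so they neither help the protocol nor change the residual. Assumptions 1 and 2 hold for the enlarged instance. Moreover $\|F_i\|\ge\zeta/2$ everywhere, so
$$(b/2)^2\le\beta^2+P\|F_i(x)\|^2 .$$
Thus Assumption 3 holds as well.

No $R$-round protocol succeeds, whatever $\mathcal H$ is. Therefore
$$\mathcal R(\varepsilon,D)\ge2^{m+1}\ge2^{Kb^2/(2304\varepsilon^2)} .$$
The theorem follows from $K\ge\frac14\log_2(2^{-18}D/\varepsilon)$. ∎

### 6.4 Proof of Theorem 3

**(i) Upper bound.** First suppose that Algorithm 2 is run exactly. Put $\kappa=\sinh^2\theta$. The addition formulas give
$$A_{k-1}B_k=1+h_k,\qquad S_k-S_{k-1}=A_{k-1}^2-A_k^2=1+2h_k,\qquad B_k^2=1+\kappa A_k^2 .$$

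Equip $N$-tuples with the squared norm $\operatorname{avg}_i\|\cdot\|^2$. Let $x_i^{R+1}=\hat x$ be the output, which is consistent with $h_{R+1}=0$. Let $\mathbf x^k=(x_i^k)_i$ and $\mathbf t^k=(\mathcal T_i(x_i^k))_i$. Denote their means by $\bar x^k,\bar t^k$, and their deviations from the mean by $\mathbf x_\perp^k,\mathbf t_\perp^k$. Put
$$\bar r^k=\bar x^k-\bar t^k,\qquad\mathbf w^k=S_k\mathbf t^k_\perp/B_k,\qquad\mathbf u^k=S_k\mathbf x^k_\perp/A_k\quad(k\le R\text{ in the last case}).$$
All vectors with index $0$ are taken to be zero.

Fix $k\ge1$. Drop the index $k$, mark the index $k-1$ by a prime, and put $\gamma=S-S'$. The mean and deviation parts of the update read
$$S(\bar x+\bar t)-S'(\bar x'+\bar t')=-\gamma(S\bar r+S'\bar r'),\tag{8}$$
$$A'\mathbf u-A\mathbf u'=B'\mathbf w-B\mathbf w'.\tag{9}$$
For $k=R+1$ we define $\mathbf u$ by (9). The relation $S\mathbf x_\perp=A\mathbf u$ still holds, since both sides vanish.

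Taking the inner product of (8) with $S\bar r-S'\bar r'$ gives
$$\|S\bar x-S'\bar x'\|^2-\|S\bar t-S'\bar t'\|^2=-\gamma\big(S^2\|\bar r\|^2-S'^2\|\bar r'\|^2\big).$$
For the deviations, expanding the squares gives
$$\|A\mathbf u-A'\mathbf u'\|^2=\|A'\mathbf u-A\mathbf u'\|^2-\gamma(\|\mathbf u\|^2-\|\mathbf u'\|^2),$$
$$\|B\mathbf w-B'\mathbf w'\|^2=\|B'\mathbf w-B\mathbf w'\|^2-\kappa\gamma(\|\mathbf w\|^2-\|\mathbf w'\|^2).$$
Let $E=S^2\|\bar r\|^2+\|\mathbf u\|^2-\kappa\|\mathbf w\|^2$. By (9), these three identities combine into
$$\|S\mathbf x-S'\mathbf x'\|^2-\|S\mathbf t-S'\mathbf t'\|^2=-\gamma(E-E').$$

On the other hand,
$$\|S\mathbf x-S'\mathbf x'\|^2=\gamma\big(S\|\mathbf x\|^2-S'\|\mathbf x'\|^2\big)+SS'\|\mathbf x-\mathbf x'\|^2,$$
and likewise for $\mathbf t$. For $k\ge2$ we have $\|\mathbf t-\mathbf t'\|\le\|\mathbf x-\mathbf x'\|$, and for $k=1$ we have $S'=0$. Hence
$$E+S\big(\|\mathbf x\|^2-\|\mathbf t\|^2\big)$$
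is nonincreasing in $k$, and it starts at zero.

At $k=R+1$ we have $S=A_0^2$, $B=1$, $\mathbf x_\perp=0$ and $\|\mathbf t_\perp\|\le\zeta$. Let $r=\|F(\hat x)\|$. Nonexpansiveness between $\hat x$ and $x^*$ gives $\|\mathcal T(\hat x)\|^2-\|\hat x\|^2\le2Dr$. Therefore
$$r^2\le\zeta^2\sinh^2\theta+\frac{2Dr+\zeta^2}{A_0^2}.\tag{10}$$
Choose $\theta$ and $\varepsilon'$ with $\zeta\sinh\theta<\varepsilon'<\varepsilon$. Then (10) gives $r\le\varepsilon'$ with $R=\ln D/(2\theta)+O(1)$.

Finitely many noisy calls suffice. Step 1 asks for the fixed point of the contraction $x\mapsto(z+h_k\mathcal T_i(x))/(1+h_k)$. Iterate this map from $z$, averaging a batch of samples at each step. For any $\iota>0$, this gives mean square error at most $\iota(1+\|F_i(z)\|^2)$, with a number of calls independent of $n$. One more batch handles step 2.

All exact steps are Lipschitz with constants independent of $n$, and $\operatorname{avg}_i\|F_i(0)\|^2\le\zeta^2+4D^2$. By induction over the rounds, the output can be brought within $(\varepsilon-\varepsilon')/2$ of the exact one in root mean square. Its residual is then at most $\varepsilon$ in root mean square. Letting $\theta\uparrow\operatorname{arsinh}(\varepsilon/\zeta)$ proves the upper bound.

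**(ii) Lower bound.** We use a chain in the spirit of Arjevani and Shamir (2015), shared symmetrically among the agents. Choose $\zeta_0<\zeta$ and $\theta$ with
$$\zeta_0\sinh\theta>\varepsilon,\qquad\tanh\theta\le\frac{N-2}{N-1}.$$
By hypothesis, $\theta$ can be taken arbitrarily close to $\operatorname{arsinh}(\varepsilon/\zeta)$. Put $\rho=e^{-2\theta}$ and $G=\zeta_0\cosh\theta$.

Let $Z$ be the shift $e_k\mapsto e_{k+1}$ on $\mathbb R^{R+1}$, with $Ze_{R+1}=0$, and define
$$\mathbf A=\frac{I-\rho Z}{1+\rho},\qquad\mathbf C=\frac{\sqrt\rho\,(I+Z)}{1+\rho}.$$
Then $\|\mathbf Ap\|\ge\tanh\theta\,\|p\|$ for all $p$. Also,
$$\mathbf A\mathbf A^\top+\mathbf C\mathbf C^\top=\frac{I+\rho ZZ^\top}{1+\rho}$$
is diagonal and at most $I$.

Let $a_1,\dots,a_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex. They satisfy $\operatorname{avg}_ia_i=0$ and $\operatorname{avg}_ia_ia_i^\top=I/(N-1)$. For $y=(p,Y)\in\mathbb R^{R+1}\times\mathbb R^{(R+1)\times(N-1)}$, define
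$$\mathcal B_iy=\big(\mathbf Ap+\mathbf CYa_i,\ Y(I-a_ia_i^\top)\big),\qquad f_i(y)=\operatorname{hub}_G\big(\|\mathcal B_i(y-y^*)\|\big).$$
Here $y^*=(p^*,0)$ and $p^*=D\sqrt{1-\rho^2}\,(1,\rho,\dots,\rho^R)$. Note that $\|\mathcal B_i\|\le1$, $\|y^*\|\le D$ and $f(y^*)=0$.

*Heterogeneity and residual.* For $y\ne y^*$, let $d_i=\|\mathcal B_i(y-y^*)\|$, $c_i=\min\{d_i,G\}$ and $\bar d=\operatorname{avg}_id_i$. Since
$$\operatorname{avg}_i\mathcal B_iy=\Big(\mathbf Ap,\ \frac{N-2}{N-1}Y\Big),$$
we have $\bar d\ge\tanh\theta\,\|y-y^*\|$. Also $\|\nabla f_i\|\le c_i$ and $\langle\nabla f_i,y-y^*\rangle=c_id_i$. Thus
$$\|\nabla f(y)\|\ge\tanh\theta\cdot\operatorname{avg}_i(c_id_i)/\bar d.\tag{11}$$

Put $\hat c^2=\operatorname{avg}_ic_i^2$. We have $c_id_i=c_i^2+G(d_i-c_i)$ and $\operatorname{avg}_ic_i\le\hat c\le G$. It follows that $\operatorname{avg}_i(c_id_i)\ge\hat c\,\bar d$. By (11),
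$$\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2\le\hat c^2(1-\tanh^2\theta)\le\zeta_0^2 .$$
Using $c_id_i\ge Gd_i-G^2/4$ in (11) instead gives
$$\|\nabla f(y)\|\ge\zeta_0\sinh\theta-\frac{G^2}{4\|y-y^*\|}.$$

Let $V_k$ consist of the pairs $(p,Y)$ supported on the first $k$ rows. On $V_R$ we have $\|y-y^*\|\ge D\sqrt{1-\rho^2}\,\rho^R$. Hence $\inf_{V_R}\|\nabla f\|>\varepsilon$ whenever
$$R\le\frac{\ln D}{2\theta}-C,$$
where $C$ does not depend on $D$.

*The chain condition.* Let $n_{i,k}$ be the vector representing the $k$-th entry of $\mathbf Ap+\mathbf CYa_i$. It is supported on rows $k-1$ and $k$. For fixed $i$ these vectors are mutually orthogonal, and $n_{i,k}\perp y^*$ for $k\ge2$. Put
$$W_{i,k}=V_{k-1}+\operatorname{span}\{n_{i,k}\}.$$
The remaining entries of $\mathcal B_iy$ are represented by vectors $(0,e_la^\top)$ with $a\perp a_i$. So every representing vector has norm at most one, and either lies in $W_{i,k}$ or is orthogonal to both $W_{i,k}$ and $y^*$.

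In the definition of $f_i$, now replace the norm by the distance to the cube with all entries in $[-\delta,\delta]$. This changes the gradients uniformly by $O(\delta)$ and keeps $f(y^*)=0$. Within distance $\delta$ of $W_{i,k}$, entries of the orthogonal kind affect neither the value nor the gradient. So condition (i) of Lemma 4 holds with $(\hat f_i,\hat g_i)=(f_i,\nabla f_i)$.

For small $\delta$ and $\mu$, condition (ii) holds and the heterogeneity stays below $\zeta$. Lemma 4 then gives hard instances with exact oracles and $\|x^*\|\le D$. Thus $\mathcal R(\varepsilon,D)\ge\ln D/(2\theta)-C$. Letting $\theta\downarrow\operatorname{arsinh}(\varepsilon/\zeta)$ completes the proof. ∎
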